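# Freeness at the scrambling time in Haar-random circuits with regular operator growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-point out-of-time-ordered correlators (OTOCs) and the free mutual information (FMI) are finer probes of chaos than the four-point OTOC, so they might relax on a later time scale. We study this question for single-site observables at infinite temperature, in circuits of Haar-random two-site gates of any fixed local dimension. Suppose that operator growth is regular, meaning that the logarithm of the operator size diverges and concentrates. For every architecture with this property, we prove that the observables become freely independent if and only if their averaged four-point OTOC tends to zero. For brickwork circuits in any spatial dimension, the mean square of each fixed-order OTOC is bounded by a power of the four-point OTOC, up to a term exponentially small in the smaller of the depth and the linear system size. For random all-to-all matchings of $N$ qubits, the observables pass from commuting to free within $O(1)$ layers of depth $\log N/\log(8/5)$. The same thresholds govern the FMI at any fixed resolution. We do not control the untruncated FMI.

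## 1 Introduction and summary of results

Chaotic dynamics changes the algebraic relation between observables. Two distant operators $A$ and $B$ start out commuting. At late times $A(t)$ and $B$ are expected to be *freely independent*: every alternating product of traceless functions of the two has vanishing trace. For traceless involutions this means that all the correlators

$$\mathrm{OTOC}_n=\tau\big[(A(t)B)^n\big]$$

vanish, where $\tau$ is the normalized trace. In random circuits, the average $F$ of the four-point correlator $\mathrm{OTOC}_2$ is computed by a classical Markov chain [2, 3, 4]. Its decay defines the scrambling time and the butterfly front.

Vardhan and Wang [1] gave the whole family a physical meaning. They defined the FMI through the volume of operators that share the joint moments of $A(t)$ with $B$, and related it to $\sum_n\frac2n\mathrm{OTOC}_n^2$. They also showed that $\mathrm{OTOC}_2$ can decay while higher correlators do not, for instance under Clifford unitaries. For one-dimensional Haar circuits they conjectured, from a membrane picture, that all $\mathrm{OTOC}_n$ start to decay together. They asked whether some chaotic system approaches freeness later than it scrambles. Fava, Kurchan and Pappalardi [5] had earlier proposed a hierarchy of freeness times and asked how locality enters it. This leaves three questions:

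(i) In a generic circuit, can freeness set in later than scrambling?

(ii) Do the higher correlators have fronts of their own, in particular above one dimension?

(iii) Does a fast scrambler become free at its scrambling time, or only at a multiple of it?

We answer these for Haar-random two-site gates, single-site observables and infinite temperature. The local dimension $q\ge2$ and the order $n$ are arbitrary but fixed, and constants may depend on them.

1. **General architectures** (Theorem 4.2). If operator growth is regular in the sense of Definition 2.1, then asymptotic freeness holds if and only if $F\to0$.

2. **Lattices** (Theorem 4.4). For brickwork circuits of side $\ell\le\infty$ in any fixed dimension, at all depths and for all positions of $A$ and $B$,
$$\mathbb E\,|\mathrm{OTOC}_n|^2\le C\big(|F|+e^{-\min(t,\ell)}\big)^{c}.$$
No knowledge of the shape or fluctuations of the front is needed.

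3. **All-to-all circuits** (Theorem 4.6). For random perfect matchings of $N$ sites, put $\lambda=2q^2/(q^2+1)$. Then
$$\mathbb E\,|\mathrm{OTOC}_n|^2\le C\big(N\lambda^{-t}+N^{-1}\big)^c,$$
while operators on distinct sites nearly commute for $\lambda^t\ll N$.

4. **Free mutual information** (Corollary 5.1). In these settings the FMI at fixed resolution vanishes at the same threshold.

We never evaluate the replica partition function of the circuit. Instead we integrate by parts with respect to single-site rotations on two time slices, one shortly after $A$ and one shortly before $B$. This joins the operators in the correlator by lines. In an alternating product, two lines with neighbouring endpoints must cross, and one such crossing is bounded by four-point functions. Clifford circuits escape the argument because they lack continuous single-site invariance.

The approach to freeness has previously been analysed in dual-unitary circuits [6], in a minimal circuit model [7], and for random matrix product unitaries [8]. Strong unitary designs also reproduce the Haar values of higher OTOCs, and can be built at depths of optimal order [9, 10, 11]. The gluing theorem of [9], which combines small random unitaries with global 2-designs, is the closest in spirit to our argument. Design results concern the whole system, and do not locate the transition for a given pair of operators at the decay of their own four-point function.

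Section 2 fixes the setting. Section 3 proves two general bounds on higher-point correlators, and Section 4 applies them to Haar circuits. Section 5 gives physical consequences and Section 6 lists what remains open. The classical estimates are proved in Appendix A.

## 2 Random circuits and operator size

Each site has dimension $q$. An *architecture* of depth $t$ is a sequence of $t$ layers, each a set of disjoint pairs of sites. We put an independent Haar-random gate on each pair. We also put an independent Haar-random single-site gate on every site before and after every layer. These can be absorbed into the two-site gates on any site that meets one. Let $U$ be the resulting unitary and $A(t)=UAU^\dagger$.

Write $\|X\|$ for the operator norm and $\|X\|_2^2=\tau(X^\dagger X)$. Fix sites $a,b$ and define

$$\mathcal M_n=\sup\ \mathbb E\,|\tau(O_1O_2\cdots O_n)|^2 .$$

The supremum is over products whose factors are alternately of the form $A_i(t)$ and $B_i$, where $A_i$ and $B_i$ are deterministic traceless contractions at $a$ and $b$. Thus $\mathbb E|\mathrm{OTOC}_n|^2\le\mathcal M_{2n}$. Along a sequence of circuits, the two sites are *asymptotically free* if $\mathcal M_n\to0$ for every $n$.

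Weyl strings (Pauli strings, for qubits) form an orthonormal basis of operators. The *size* of a string is the number of sites in its support. Let $L$ multiply each string by its size, so that $e^{-sL}$ is a product of depolarizing channels. The *weight* of a random operator $X$ on a set of strings is $\sum_\sigma\mathbb E|\tau(\sigma^\dagger X)|^2$, summed over that set.

Under the circuit these weights follow a Markov chain on supports [2, 3]. Each gate independently *offers* its first site, its second site, or both, with probabilities

$$\frac1{q^2+1},\qquad\frac1{q^2+1},\qquad\frac{q^2-1}{q^2+1}.$$

If either site of the gate is occupied, then exactly the offered sites are occupied afterwards. Otherwise both stay empty. Given the support, the factors of the string are independent, uniform and nontrivial.

The commutation phase of two nontrivial single-site factors averages to $-1/(q^2-1)$. So for an input string $\sigma$ with support $S_0$ and an output string $\sigma'$ with support $S_0'$,

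$$f(S_0,S_0'):=\mathbb E\,\tau\big(\sigma(t)\sigma'\sigma(t)^\dagger\sigma'^\dagger\big)=\mathbb E\Big(\frac{-1}{q^2-1}\Big)^{|S\cap S'|}.\tag{2.1}$$

Here $S$ and $S'$ are obtained by running $S_0$ forward and $S_0'$ backward to any common time. Put $F=f(\{a\},\{b\})$. For traceless unitaries $A,B$ at $a,b$ we have

$$\mathbb E\,\tau\big(A(t)BA(t)^\dagger B^\dagger\big)=F,\qquad \mathbb E\,\|[A(t),B]\|_2^2=2(1-F).\tag{2.2}$$

In particular $F^2\le\mathcal M_4$.

**Definition 2.1.** A sequence of circuits with $t\to\infty$ has *regular growth* if the following holds both for the chain $S_m$ run forward from $\{a\}$ and for the chain run backward from $\{b\}$. For every $\theta>0$ and all sufficiently large $s$ there is a depth $m$ such that, eventually along the sequence,

$$\mathbb P\big(s\le|S_m|\le s^{1+\theta}\big)\ge1-\theta .$$

This condition involves only the layers near the two ends of the circuit. It says nothing about whether $A(t)$ ever reaches $B$.

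## 3 From four-point to higher-point correlators

This section does not use the structure of the two-site gates. Let $P$ and $Q$ be sets of sites. Let $V$ be a random unitary whose law is invariant under right multiplication by Weyl strings on $P$ and under left multiplication by Weyl strings on $Q$. Define

$$\varepsilon=\max_{\sigma,\sigma'}\big|\mathbb E\,\tau(V\sigma V^\dagger\,\sigma'\,V\sigma^\dagger V^\dagger\,\sigma'^\dagger)\big|,$$

where $\sigma$ and $\sigma'$ run over nontrivial strings on $P$ and on $Q$ respectively.

Let $X_1,\dots,X_n$, with $n\ge2$, be random contractions supported alternately on $P$ and on $Q$. We call them $P$-letters and $Q$-letters, and make two assumptions.

- The tuple of $P$-letters, the tuple of $Q$-letters and $V$ are independent.
- The law of each tuple is invariant under simultaneous conjugation by any unitary on one site of its set.

In all products, operators on $P$ are understood to be conjugated by $V$.

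**Theorem 3.1.** Let $0<u<v$ with $u\le1$, and put $w_i=(e^{-uL}-e^{-vL})X_i$. Then

$$\mathbb E|\tau(w_1\cdots w_n)|^2\le C_n\,(v/u)^n\,(\varepsilon+u/q^2)^{1/4},\tag{3.1}$$

where $C_n$ depends only on $n$. Consequently, let $1\le s_-\le s_+$ and $0<\delta<1$. If each $X_i$ has weight at most $\delta^2$ on sizes outside $[s_-,s_+]$, then

$$\mathbb E|\tau(X_1\cdots X_n)|^2\le C_n\Big[\delta^2+\Big(\frac{s_+}{\delta^2s_-}\Big)^{n}\Big(\varepsilon+\frac1{s_+}\Big)^{1/4}\Big].\tag{3.2}$$

This bound does not depend on $|P|$ or $|Q|$, so it covers sparse operators. For operators that fill a fixed fraction of their region, the error can be made exponentially small.

**Theorem 3.2.** Suppose each $P$-letter has weight at most $\delta^2$ on sizes below $\rho|P|$, and likewise for $Q$. Put $M=\min(|P|,|Q|)$. Then

$$\mathbb E|\tau(X_1\cdots X_nZ)|^2\le C\,(\delta+\varepsilon+e^{-M})^c,$$

where $C,c>0$ depend only on $n$ and $\rho$. Here $Z$ is the identity or, more generally, any random contraction on the input of $V$ such that the two assumptions hold with $Z$ adjoined to the tuple of $P$-letters. It need not be supported on $P$.

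The next subsection gives the two tools, and the following two contain the proofs.

### 3.1 Integration by parts and a bound on crossings

Let $r$ be a nontrivial single-site Weyl operator on $P$. Let $\nabla_r$ be the derivation on polynomial functions of the letters that sends each $P$-letter $X$ to $[r,X]$ and $X^\dagger$ to $[r,X^\dagger]$. It annihilates $Q$-letters and constants, including $V$. Differentiating the rotation invariance and taking complex linear combinations gives

$$\mathbb E\,\nabla_r\Phi=0.\tag{3.3}$$

The same holds for $r$ on $Q$. This is a Schwinger–Dyson identity of the kind used in [12]. The map $\mathrm{ad}_r=[r,\cdot\,]$ commutes with $L$. Hence $\nabla_r$ also acts as $\mathrm{ad}_r$ on any function of $L$ applied to a letter of its type.

For a finite family of operators $x=(x_\alpha)$ put

$$|x|^2=\max\Big(\Big\|\sum_\alpha x_\alpha^\dagger x_\alpha\Big\|,\ \Big\|\sum_\alpha x_\alpha x_\alpha^\dagger\Big\|\Big).$$

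Let $\gamma(x)$ be the operator norm of the Gram matrix $[\tau(x_\alpha^\dagger x_{\alpha'})]$.

**Lemma 3.3.** Let $x$ and $y$ be families independent of $V$, one supported on $P$ and the other on $Q$, with $|x|,|y|\le1$ and $\gamma(x),\gamma(y)\le\gamma$. Let $x'$ and $y'$ be arbitrary random families with $\|\sum_\alpha x_\alpha'^\dagger x'_\alpha\|\le1$ and $\sum_\beta\|y'_\beta\|_2^2\le1$. Then

$$\mathbb E\,\Big|\sum_{\alpha,\beta}\tau(x_\alpha y_\beta x'_\alpha y'_\beta)\Big|\le(2\gamma+\varepsilon)^{1/4}.$$

*Proof.* Let $\mathbf K$ be the block matrix with $(\beta,\alpha)$ entry $x_\alpha y_\beta$. Let $\mathbf y'$ be the row $(y'_\beta)$ and $\mathbf x'$ the column $(x'_\alpha)$. The sum equals $\tau(\mathbf y'\mathbf K\mathbf x')$. By Hölder's inequality for the trace $\mathrm{Tr}\otimes\tau$, its modulus is at most

$$\|\mathbf y'\|_2\,\|\mathbf K\|_4\,\|\mathbf x'\|_4\le\|\mathbf K\|_4 .$$

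Expanding the last norm gives

$$\|\mathbf K\|_4^4=\sum_{\alpha,\alpha',\beta,\beta'}\tau(\xi\chi\xi^\dagger\chi^\dagger),\qquad \xi=x_{\alpha'}^\dagger x_\alpha,\quad\chi=y_\beta y_{\beta'}^\dagger .$$

Expand $\xi$ and $\chi$ in Weyl strings. The invariance of $V$ removes the off-diagonal terms, so

$$|\mathbb E_V\,\tau(\xi\chi\xi^\dagger\chi^\dagger)|\le|\tau(\xi)|^2\|\chi\|_2^2+\|\xi\|_2^2|\tau(\chi)|^2+\varepsilon\|\xi\|_2^2\|\chi\|_2^2 .$$

Now $\sum_{\alpha,\alpha'}\|\xi\|_2^2=\tau[(\sum_\alpha x_\alpha x_\alpha^\dagger)^2]\le1$. Also $\sum_{\alpha,\alpha'}|\tau(\xi)|^2\le\gamma$, because the Gram matrix has trace at most $1$ and norm at most $\gamma$. The same bounds hold for $\chi$. Thus $\mathbb E\|\mathbf K\|_4^4\le2\gamma+\varepsilon$, and Jensen's inequality finishes the proof. ∎

Bounding crossings through a covariance matrix is an idea from the theory of intrinsic freeness [13, 14]. What matters here is that only one endpoint of each line has to be local. The other two endpoints can absorb the rest of an arbitrarily long correlator.

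### 3.2 Proof of Theorem 3.1

Put $K=v/u$ and $\partial_r=(u/2q^2)^{1/2}\,\mathrm{ad}_r$, and rescale $\nabla_r$ by the same factor. Sums over $r$ run over the nontrivial single-site Weyl operators of the relevant set. Averaging over all Weyl operators on a site depolarizes that site, so $\sum_r\partial_{r^\dagger}\partial_r=uL$.

*Gradient bounds.* Let $\Gamma(X)=\sum_r(\partial_rX)^\dagger\partial_rX$ and $X_s=e^{-sL}X$. Differentiating $e^{-s'L}(X_{s-s'}^\dagger X_{s-s'})$ in $s'$ gives

$$e^{-sL}(X^\dagger X)-X_s^\dagger X_s=\frac2u\int_0^se^{-s'L}\,\Gamma(X_{s-s'})\,ds'\ \ge\ \frac{2s}u\,\Gamma(X_s).$$

The last step uses the Kadison–Schwarz inequality and $[\partial_r,L]=0$. This is the standard reverse Poincaré argument [15]. Applying it also to $X^\dagger$, we find that the family $(\partial_rX_s)_r$ has $|\partial X_s|\le1$ whenever $\|X\|\le1$ and $s\ge u$.

Define $\hat w_i=u^{-1}\int_u^ve^{-sL}X_i\,ds$. Then $w_i=uL\hat w_i$, $\|w_i\|\le2$ and $\|\hat w_i\|\le K$. The families

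$$x^i_r=\partial_{r^\dagger}\hat w_i,\qquad z^i_r=\partial_rw_i$$

satisfy

$$|x^i|\le K,\qquad|z^i|\le2,\qquad\gamma(x^i)\le 2K^2u/q^2.\tag{3.4}$$

The last bound holds because $\|[\sum_rc_rr^\dagger,\hat w_i]\|_2\le2K$ for every unit vector $c$. We also have $\sum_{r,p}\|\partial_r\partial_pX\|_2^2=\|uLX\|_2^2$, which gives

$$\sum_{r,p}\|\nabla_px^i_r\|_2^2\le4,\qquad\sum_{r,p}\|\nabla_pz^i_r\|_2^2\le4.\tag{3.5}$$

Since $\sum_r\nabla_rx^i_r=w_i$, identity (3.3) becomes

$$\mathbb E\,\tau(w_iT)=-\sum_r\mathbb E\,\tau(x^i_r\,\nabla_rT).\tag{3.6}$$

*Test operators.* Let $T$ be an operator-valued polynomial in the letters, with coefficients depending on $V$. Call it *tame* if, in every realization, $\|T\|\le1$ and $\sum_r\|\nabla_rT\|_2^2\le1$ for each of $P$ and $Q$. Each $w_i/2$ is tame, and so is half the product of two tame operators.

For $i,j$ of the same type put $\Psi_{ij}(T)=\sum_rz^j_rTx^i_r$. By (3.4) and Cauchy–Schwarz, this map has norm at most $2K$ for both $\|\cdot\|$ and $\|\cdot\|_2$. Its derivative is

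$$\nabla_p\Psi_{ij}(T)=\Psi_{ij}(\nabla_pT)+\sum_r(\nabla_pz^j_r)\,T\,x^i_r+\sum_rz^j_r\,T\,\nabla_px^i_r .$$

The squared 2-norm of the middle term is at most $K^2\|T\|^2\sum_r\|\nabla_pz^j_r\|_2^2$, and the last term is bounded in the same way. By (3.5), $\Psi_{ij}(T)/CK$ is tame whenever $T$ is, for an absolute constant $C$.

*Induction on the length of a line.* For $i<j$ of the same type, define

$$Z_{ij}=\sum_rx^i_r\,w_{i+1}\cdots w_{j-1}\,z^j_r,\qquad e_{ij}=\sup_{T\text{ tame}}|\mathbb E\,\tau(Z_{ij}T)| .$$

Apply (3.6) to $w_{i+1}$. This letter has the other type, so the derivative does not act on $x^i$ or $z^j$. We obtain

$$\begin{aligned}\mathbb E\,\tau(Z_{ij}T)={}&-\sum_{l=i+3,\,i+5,\dots,\,j-1}\mathbb E\,\tau\big(Z_{i+1,l}\;w_{l+1}\cdots w_{j-1}\Psi_{ij}(T)\big)\\&-\sum_{r,p}\mathbb E\,\tau\big(x^i_r\;x^{i+1}_p\;(w_{i+2}\cdots w_{j-1}z^j_r)\;\nabla_pT\big).\end{aligned}$$

The first sum contains shorter lines, and is empty for $j=i+2$. The second is a crossing, to which Lemma 3.3 applies after rescaling. With $\vartheta=(\varepsilon+u/q^2)^{1/4}$, this gives

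$$e_{ij}\le C_nK\sum_le_{i+1,l}+C_nK^2\vartheta .$$

By induction on $j-i$, we get $e_{ij}\le C_nK^{1+(j-i)/2}\vartheta\le C_nK^n\vartheta$.

*Conclusion.* Let $W=w_1\cdots w_n$. The scalar $T=\tau(W^\dagger)$ is tame up to a factor $C_n$. Applying (3.6) to $w_1$ gives

$$\mathbb E|\tau(W)|^2=-\sum_{j=3,5,\dots}\mathbb E\,\tau(Z_{1j}w_{j+1}\cdots w_nT)-\sum_r\mathbb E\big[\tau(x^1_rw_2\cdots w_n)\,\nabla_rT\big].$$

The first sum is at most $C_nK^n\vartheta$ in modulus. For the second, use Cauchy–Schwarz and $\sum_r|\tau(x^1_rY)|^2\le\gamma(x^1)\|Y\|_2^2$. This proves (3.1).

For (3.2), take $u=\delta/s_+$ and $v=1/(\delta s_-)$. The multiplier $e^{-us}-e^{-vs}$ lies in $[0,1]$, and is within $2\delta$ of $1$ for $s\in[s_-,s_+]$. Hence $\mathbb E\|X_i-w_i\|_2^2\le5\delta^2$. Replacing the letters one at a time gives (3.2). ∎

### 3.3 Proof of Theorem 3.2

We now integrate by parts $k$ times at every letter, with $k$ large.

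*Smoothing.* For a $P$-letter, let $\mathcal L$ be the average of $\mathrm{ad}_{r^\dagger}\mathrm{ad}_r$ over the nontrivial single-site Weyl operators on $P$. Define it similarly for $Q$. Then $\mathcal L$ is a multiple of $L$ and satisfies $\|\mathcal LX\|\le4\|X\|$. It is at least $2\rho$ on strings of size at least $\rho|P|$. Let

$$\varphi(y)=\mathbb P(\mathrm{Poisson}(y)\ge k)=\frac{y^k}{(k-1)!}\int_0^1s^{k-1}e^{-sy}\,ds,$$

and put $w_i=\varphi(\Lambda k\mathcal L)X_i$ for a constant $\Lambda\ge1$. The integral formula shows that $w_i=\mathcal L^k\hat w_i$ with $\|\hat w_i\|\le(\Lambda k)^k/k!\le(e\Lambda)^k$. Hence $\|w_i\|\le(4e\Lambda)^k$.

Since $1-\varphi(y)\le2^ke^{-y/2}$, replacing the letters one at a time gives

$$\mathbb E\,|\tau(X_1\cdots X_nZ)-\tau(w_1\cdots w_nZ)|\le n(4e\Lambda)^{nk}\big(\delta+2^ke^{-\rho\Lambda k}\big).\tag{3.7}$$

It remains to bound $\mathbb E\big[\tau(w_1\cdots w_nZ)\,\tau(Z^\dagger X_n^\dagger\cdots X_1^\dagger)\big]$.

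*Expansion.* This expression is multilinear in $2n+2$ slots, where $Z$ and $Z^\dagger$ count as type $P$. By (3.3), a factor $\mathcal L$ in slot $i$ may be replaced by $\mathrm{ad}_{r^\dagger}$ in slot $i$ and $-\mathrm{ad}_r$ in another slot of the same type. The result is summed over that slot and averaged over $r$. We say that $i$ *emits a line* with label $r$.

For fixed $r$, each term is again a multilinear function of operators that rotate together. We can therefore repeat the step until each $i\le n$ has emitted $k$ lines. We then expand every commutator into a left and a right multiplication.

Each line has at most $4(2n+1)\le12n$ choices for its target slot and for the sides on which it acts. So there are at most $(12n)^{nk}$ terms, each an average over independent labels. In each term, every $i\le n$ emits a *bundle* of $h=\lceil k/12n\rceil$ lines that make the same choice. Fix one bundle for each $i$.

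Weyl operators commute up to phases, so at either end the labels of a bundle can be collected into a single string $R$. If $2h\le M$, this string takes any given value, up to phase, with probability at most

$$p_*=(8h/M)^{h/2}.$$

Indeed, the given value must have at most $h$ sites, and any other site that is hit must be hit at least twice. So at least $h/2$ labels fall on a site of the given value or on a site hit earlier. There are at most $2h$ such sites, which gives the bound $2^h(2h/M)^{h/2}$.

*Bounding one term.* Suppose first that some bundle ends in the second trace, and fix all other labels. The second trace has modulus at most $1$. The first has modulus $|\tau(R^\dagger T)|$, with $T$ independent of the bundle and $\|T\|\le(e\Lambda)^{nk}$. By Bessel's inequality the average is at most $p_*^{1/2}(e\Lambda)^{nk}$.

Otherwise all bundles end in the first trace. A bundle emitted by a $Q$-letter then joins two of the slots $1,\dots,n$. Among the bundles joining two such slots choose one, with ends $i<j$, for which $j-i$ is least. Since types alternate, $j\ge i+2$. By minimality, the bundle emitted by $i+1$ ends outside $\{i,\dots,j\}$.

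Let $\alpha$ and $\beta$ be the labels of these two bundles, and fix all others. The first trace has the form $\tau(x_\alpha y_\beta x'_\alpha y'_\beta)$. Here $x_\alpha$ is the content of slot $i$, $y_\beta$ is that of slot $i+1$, $x'_\alpha$ is the product of slots $i+2,\dots,j$, and $y'_\beta$ is the rest.

Absorb the square roots of the label probabilities into the four families. Up to this weight and a phase, $x_\alpha$ is a fixed operator $x$ multiplied on one side by the string of the bundle. Hence the Gram norm of the family is at most $p_*\|x\|^2$, and similarly for $y$. By Lemma 3.3 the term is at most $(e\Lambda)^{nk}(2p_*+\varepsilon)^{1/4}$.

*Choice of parameters.* For $p_*\le1$ we have shown that $\mathbb E|\tau(X_1\cdots X_nZ)|^2$ is at most the right side of (3.7) plus

$$(12ne\Lambda)^{nk}(2p_*+\varepsilon)^{1/4}.$$

Choose $\Lambda$ so that $2(4e\Lambda)^ne^{-\rho\Lambda}\le e^{-1}$. Then take

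$$k=\big\lfloor c_0\min\{M,\log(1/\delta),\log(1/\varepsilon)\}\big\rfloor .$$

If $k<1$ the theorem is trivial. Otherwise $p_*^{1/4}\le(8c_0)^{k/96n}$. For $c_0$ small enough in terms of $n$ and $\rho$, the total is at most $Ce^{-k}$. ∎

## 4 Freeness in Haar-random circuits

Split the circuit as $U=U_BVU_A$. Here $U_A$ consists of the first $m_A$ layers and $U_B$ of the last $m_B$ layers. The letters are $U_AA_iU_A^\dagger$ and $U_B^\dagger B_iU_B$. Unless stated otherwise, $P$ and $Q$ are the light cones of $a$ in $U_A$ and of $b$ in $U_B$. The single-site gates supply all the invariances assumed in Section 3. What remains is to estimate operator sizes and $\varepsilon$, and both are classical questions.

### 4.1 General architectures

The quantity $\varepsilon$ involves all strings on $P$ and $Q$. The next lemma bounds it by the single correlator $F$. Let $g_s$ be the probability that the chain started from $\{a\}$, or backward from $\{b\}$, has size one after $s$ layers. Let $G$ be the maximum of $g_s$ over both chains and over $t/2\le s\le t$.

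**Lemma 4.1.** For each chain, $g_{s'}\le q\sqrt{g_s}$ whenever $s'\ge s$. If $m_A,m_B\le m<t/2$, then

$$\varepsilon\le2^{m+1}(q^2+1)^{2m}\,(|F|+3G).$$

The proof is in Appendix A.1.

**Theorem 4.2.** Fix $q$, and consider any sequence of Haar-random circuits with regular growth. The sites $a$ and $b$ are asymptotically free if and only if $F\to0$.

*Proof.* Necessity follows from $F^2\le\mathcal M_4$. Suppose that $F\to0$. Regular growth and the first part of Lemma 4.1 give $G\to0$.

Fix $n$, then $\theta<1/(4n)$, then a large $s$. Choose $m_A$ and $m_B$ from Definition 2.1. These depths are fixed along the sequence, so Lemma 4.1 gives $\varepsilon\to0$. By (3.2) with $\delta^2=\theta$,

$$\limsup\mathcal M_n\le C_n\big[\theta+(s^\theta/\theta)^n\,s^{-1/4}\big].$$

Let $s\to\infty$ and then $\theta\to0$. ∎

### 4.2 Brickwork circuits in any dimension

Take a cube of side $\ell$ in $\mathbb Z^D$, or all of $\mathbb Z^D$ with $\ell=\infty$. Its edges split by direction and parity into $2D$ matchings. The layers run through these matchings periodically, in any fixed order.

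**Lemma 4.3.** There are constants $C,c,\rho,v_0>0$, depending only on $q$ and $D$, with the following properties.

(a) For $m\le c\ell$, the chain started from any single site satisfies $\mathbb P(|S_m|<\rho m^D)\le Ce^{-cm}$.

(b) On $\mathbb Z^D$, we have $|F|\le Ce^{-ct}$ whenever $\|a-b\|_\infty\le v_0t$.

The proof is in Appendix A.2.

**Theorem 4.4.** For these circuits put $\zeta=|F|+e^{-\min(t,\ell)}$. There are $C,c>0$, depending only on $n$, $q$ and $D$, such that

$$\mathcal M_n\le C\zeta^{\,c}$$

for all $t$, $\ell$, $a$ and $b$.

*Proof.* We may assume that $\zeta$ is small. Lemma 4.3(a) and the first part of Lemma 4.1 give $G\le C\zeta^{c}$. Take $m_A=m_B=m=\lfloor c_0\log(1/\zeta)\rfloor$, which is at most $c_0\min(t,\ell)$. For $c_0$ small, Lemma 4.1 bounds $\varepsilon$ by a constant times a power of $\zeta$.

The light cones have at most $(2m+1)^D$ sites. So Lemma 4.3(a) gives the hypothesis of Theorem 3.2 with density $\rho/3^D$, with $\delta^2\le Ce^{-cm}$ and with $M\ge\rho m$. Each of $\delta$, $\varepsilon$ and $e^{-M}$ is now bounded by a constant times a power of $\zeta$. ∎

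By Lemma 4.3(b), every fixed-order OTOC on $\mathbb Z^D$ is exponentially small inside a linear cone. More precisely, it is exponentially small wherever $F$ is.

There is a matching statement ahead of the front. Let $A,B$ be traceless involutions and $W=A(t)B$. Since $\|W^{2k}-1\|_2\le k\|W^2-1\|_2$,

$$1-\mathbb E\,\mathrm{OTOC}_{2k}\le k^2(1-F).$$

Thus, in a large deep circuit, each even-order OTOC falls from $1$ to $0$ within the window in which $F$ does. This answers question (ii).

### 4.3 All-to-all circuits

Let the number of sites $N$ be even, and let each layer be an independent uniform perfect matching. Expectations now include the matchings. Put $\lambda=2q^2/(q^2+1)$, which equals $8/5$ for qubits. Logarithmic scrambling times for circuits of this kind go back to [16]. We need the following sharp form, proved in Appendix A.3.

**Lemma 4.5.** There are $C>0$ and $0<c\le1$, depending only on $q$, with the following properties.

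(a) For $K\ge1$, the chain started from a single site satisfies
$$\mathbb P\big(|S_m|\notin[\lambda^m/K,\,K\lambda^m]\big)\le C\big(K^{-c}+K\lambda^m/N\big).$$

(b) For a circuit of depth $t$ and all nonempty $S_0,S_0'$,
$$|f(S_0,S_0')|\le C(N\lambda^{-t}+N^{-1})^c .$$

**Theorem 4.6.** For these circuits there are $C,c>0$, depending only on $n$ and $q$, such that

$$\mathcal M_n\le C\big(N\lambda^{-t}+N^{-1}\big)^c .$$

For $a\ne b$ we also have $1-F\le3\lambda^t/N$. Hence, as $N\to\infty$, distinct sites are asymptotically free if $t-\log_\lambda N\to+\infty$, and asymptotically commute in mean square if $t-\log_\lambda N\to-\infty$.

*Proof.* Let $\zeta=N\lambda^{-t}+N^{-1}$, which we may assume is small. Let $P$ and $Q$ both be the whole system, and take $m_A=m_B=m=\lfloor\frac14\log_\lambda(1/\zeta)\rfloor$. Lemma 4.5(b), applied to the middle $t-2m$ layers, gives $\varepsilon\le C\zeta^{c/2}$.

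Let $K=\zeta^{-\theta}$ with $\theta\le1/8$, and $s_\pm=\lambda^mK^{\pm1}$. By Lemma 4.5(a) we may take $\delta^2=CK^{-c}$ in (3.2). This gives

$$\mathcal M_n\le C\big(K^{-c}+K^{3n}\zeta^{c'}\big),$$

with $c'>0$ independent of $\theta$. A small enough $\theta$ proves the first claim.

For the second, (2.1) gives $1-F=\mathbb P(b\in S_t)/(1-q^{-2})$. By symmetry, $\mathbb P(b\in S_t)\le\mathbb E|S_t|/(N-1)\le\lambda^t/(N-1)$. The statement about commutators follows from (2.2). ∎

## 5 Physical implications

### 5.1 Free mutual information

Let $q$ be even, let $A,B$ be traceless involutions, and let $d$ be the total dimension. The FMI of [1] at resolution $(\Delta,n_{\max})$ is

$$I_{\Delta,n_{\max}}=-\frac4{d^2}\log\mathbb P_{\tilde A}\Big(\big|\tau[(\tilde AB)^n]-\mathrm{OTOC}_n\big|<\Delta\ \text{ for all }n\le n_{\max}\Big),$$

where $\tilde A$ is a Haar-random conjugate of $A$.

**Corollary 5.1.** For finite systems in the setting of Theorem 4.2, $I_{\Delta,n_{\max}}\to0$ in probability at every fixed resolution if and only if $F\to0$. For all-to-all circuits with $a\ne b$ and $N\to\infty$, this convergence holds if $t-\log_\lambda N\to+\infty$ and fails if $t-\log_\lambda N\to-\infty$.

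*Proof.* In both settings $d\to\infty$, so $\tau[(\tilde AB)^n]\to0$ in probability [17]. If the sites are asymptotically free, the probability inside the logarithm therefore tends to $1$.

Suppose instead that $|F|\ge6\Delta$ along a subsequence. Then $|\mathrm{OTOC}_2|\ge3\Delta$ with probability at least $3\Delta$. On that event, every admissible $\tilde A$ has $|\tau[(\tilde AB)^2]|\ge2\Delta$.

This trace is a $4d^{-1/2}$-Lipschitz function of the Haar unitary in the Hilbert–Schmidt norm, and its mean tends to zero. A $\kappa$-Lipschitz function on $\mathrm U(d)$ deviates from its mean by more than $\Delta$ with probability at most $2e^{-cd\Delta^2/\kappa^2}$ [18]. Hence $I_{\Delta,2}\ge c'\Delta^2$ on the event, for large $d$. Theorems 4.2 and 4.6 complete the proof. ∎

### 5.2 Product initial states

The higher-order OTOC problem of [19], based on the experiment [20], asks for the same operator products in the state $|0\cdots0\rangle$ for a two-dimensional brickwork circuit.

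**Corollary 5.2.** In the setting of Theorem 4.4, let $A,B$ be traceless contractions at $a,b$, and let $W=(U^\dagger BUA)^n$. For every fixed product state $\psi$ and every $t\ge1$,

$$\mathbb E\,|\langle\psi|W|\psi\rangle|^2\le C\zeta^{\,c/\log(t+1)}.$$

*Proof.* By single-site invariance we may take $\psi$ to be Haar-random on each site other than $a$. Let $|\sigma|'$ be the size of a string $\sigma$ away from $a$. Averaging over $\psi$, and using Cauchy–Schwarz at $a$, gives

$$\mathbb E|\langle\psi|W|\psi\rangle|^2\le q\sum_\sigma(q+1)^{-|\sigma|'}\,\mathbb E|\tau(W\sigma)|^2 .$$

The proof of Theorem 4.4, with $Z=U_A\sigma U_A^\dagger$, bounds each expectation on the right by $C\zeta^c$. Only strings supported on $a$ and the light cone of $b$ contribute. At most $q^2J^j$ of these have $|\sigma|'\le j$, where $J=q^2(2t+1)^D$. The remaining strings contribute at most $q(q+1)^{-j}$ in total. Take $j=\lfloor c\log(1/\zeta)/(2\log J)\rfloor$. ∎

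So once $\zeta\le e^{-(\log t)^3}$, the answer $0$ is typically correct to every inverse polynomial accuracy, at each fixed order.

### 5.3 Generic observables under arbitrary dynamics

**Corollary 5.3.** Let $U$ be any fixed or random unitary. Consider one input and one output subsystem, each of dimension $q$. Let $F$ be the four-point OTOC averaged over $U$ and over the nontrivial Weyl operators of the two subsystems. Let $A$ and $B$ be traceless contractions on them, conjugated by independent Haar unitaries of the subsystems. Then

$$\mathbb E\,|\tau[(UAU^\dagger B)^n]|^2\le C_n\,(|F|+q^{-2})^{1/4},$$

where $C_n$ depends only on $n$.

*Proof.* Treat each subsystem as one site. Let $V$ be $U$ multiplied by further independent Haar unitaries on the two subsystems. This does not change the law of the correlator, and it gives $\varepsilon=|F|$. In (3.1) take $u=1$ and $v=2$, so that $w_i=(e^{-1}-e^{-2})X_i$. ∎

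This applies to the Clifford and PFC ensembles, which are 2-designs. The separation found for them in [1] therefore depends on the choice of observables. At fixed order it disappears for generic observables on many qubits.

## 6 Discussion and outlook

In Haar-random circuits with regular growth, correlators of fixed order introduce no time scale beyond scrambling. The mechanism needs three things: continuous single-site randomness, operators of large and reasonably well-defined size, and vanishing four-point functions. Several questions remain.

- **The untruncated FMI.** Our constants deteriorate with $n$, so we control every partial sum of $\sum_n\frac2n\mathrm{OTOC}_n^2$ but not the full sum. That would require regularity of the spectrum of $A(t)B$ on arbitrarily small scales.

- **Sharp rates.** The conjecture of [1] has decay exponents that grow with $n$. We prove exponential decay inside the cone, but our exponents decrease with $n$. We also do not determine the profiles of the higher OTOCs within the front.

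- **Irregular growth.** We do not know whether Theorem 4.2 holds when the operator size diverges but its logarithm does not concentrate.

- **Other gates and conservation laws.** Section 3 applies to arbitrary entangling gates interleaved with Haar-random single-site gates. Haar two-site gates enter only through the classical estimates. Conservation laws remove the rotations used in (3.3), and would need a new argument.

## Appendix A: Classical estimates

### A.1 Proof of Lemma 4.1

Consider any segment of the circuit. Using the same offers for all initial supports couples the chains, and the final support is the union of the descendants of the initial sites.

For an output site $y$, let $Y$ be the set of input sites that have $y$ as a descendant. Run backward from $\{y\}$, this set changes only at *cut* gates, meaning gates with exactly one site in $Y$. At a cut gate it gains the other site with probability $q^2/(q^2+1)$, and otherwise loses its own. This is a discrete form of the duality between branching-coalescing walks and the biased voter model [21].

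Let $\mu_Y$ be the uniform law on strings supported within $Y$, including the identity. A gate that is not cut preserves $\mu_Y$. A cut gate maps it to the mixture of the two possible successors, with the probabilities above. Indeed, both laws give the identity on the pair probability $q^{-2}$, and are otherwise uniform on the pair.

Hence the string evolved backward from site $y$ has law

$$(1-q^{-2})^{-1}\,\mathbb E\,\mu_Y\quad\text{on nontrivial strings.}\tag{A.1}$$

Its probability of having size one is therefore $g(y)=q^2\,\mathbb E\big[|Y|q^{-2|Y|}\big]$.

Put $\eta(y)=\mathbb E[q^{-2|Y|};\,Y\ne\emptyset]$. Since $1\le|Y|\le q^{|Y|}$ for nonempty $Y$,

$$q^2\eta(y)\le g(y)\le q^2\sqrt{\eta(y)}.\tag{A.2}$$

A uniformly random string on all sites is stationary. The probability that it ends up trivial at $y$ is $\mathbb E\,q^{-2|Y|}$, so this equals $q^{-2}$. Thus $\eta(y)=q^{-2}-\mathbb P(Y=\emptyset)$, which does not increase as layers are added. Together with (A.2) and time reversal, this proves $g_{s'}\le q\sqrt{g_s}$.

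Next let $\beta(S_0,y)=\mathbb P(Y\ne\emptyset,\ Y\cap S_0=\emptyset)$. By (2.1),

$$(1-q^{-2})\,f(S_0,\{y\})=\mathbb P(Y\cap S_0=\emptyset)-q^{-2}=\beta(S_0,y)-\eta(y).\tag{A.3}$$

So $f$ is almost nonnegative when one argument is a single site:

$$f(S_0,\{y\})\ge-g(y).\tag{A.4}$$

Compare the chain from $S_0$ and the stationary chain with the chain started from all sites. At $y$, the first differs from it with probability $\beta(S_0,y)$, and the second with probability $\eta(y)$. For the stationary chain, the expectation in (2.1) vanishes when $S_0'$ is nonempty. Hence for any $x\in S_0$,

$$|f(S_0,S_0')|\le2\sum_{y\in S_0'}\big(\beta(\{x\},y)+\eta(y)\big)\le2\sum_{y\in S_0'}\big(f(\{x\},\{y\})+g(y)\big),\tag{A.5}$$

where the last step uses (A.2) and (A.3).

Now let $f$ refer to the segment $V$, and $f'$ to $U_BV$. Fix $x\in P$ and $y\in Q$, and put $p=(q^2+1)^{-m}$. With probability at least $p$, the gates along a path from $a$ to $x$ offer only the next site of the path. The support after $U_A$ is then exactly $\{x\}$. The same holds for $b$ and $y$. In particular, the size-one probabilities across $V$, from $x$ and from $y$, are at most $G/p$.

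We have $F=\mathbb E f'(S_{m_A},\{b\})$, and $f'(\cdot,\{b\})\ge-G$ by (A.4). Therefore

$$p\,f'(\{x\},\{b\})\le F+G .$$

Similarly, $f'(\{x\},\{b\})$ is an average of $f(\{x\},\cdot)$, which is at least $-G/p$ by the time reverse of (A.4). Therefore

$$p\,f(\{x\},\{y\})\le f'(\{x\},\{b\})+G/p .$$

It follows that $f(\{x\},\{y\})\le p^{-2}(|F|+2G)$. Insert this in (A.5) and use $|Q|\le2^m$. ∎

### A.2 Proof of Lemma 4.3

(a) The argument follows the evolving-set method of [22]. By (A.1), applied in either time direction, it suffices to study $Y$. Process the gates one at a time. Then $|Y|$ is a $\pm1$ random walk with drift at least $3/5$, evaluated at the number $J$ of cut gates so far.

Suppose that a period of $2D$ layers contains $\nu$ cut gates. Consider an edge in the boundary of $Y$ at the start of the period. Either it is cut when it is used, or one of its endpoints was changed earlier in the period. So $|\partial Y|\le(2D+1)\nu$.

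For $m\le c\ell$, the set $Y$ occupies at most half of the cube. The edge-isoperimetric inequality $|\partial Y|\ge c|Y|^{1-1/D}$ [23] then gives $\nu\ge\max(1,c|Y|^{1-1/D})$ as long as $Y$ is nonempty.

If $Y$ survives, then $J\ge\lfloor m/4D\rfloor$ after $m/2$ layers. Except with probability $Ce^{-cm}$, the walk is at least $J/2$ for all such $J$. Each later period then increases $J$ by at least $cJ^{1-1/D}$, so $J\ge cm^D$ after $m$ layers. For a suitable $\rho$ this gives

$$\mathbb P(0<|Y|<2\rho m^D)\le Ce^{-cm}.$$

Under $\mu_Y$ the size is binomial with parameter at least $3/4$, so (A.1) proves (a). By (A.2) we also get $\eta\le Ce^{-cm}$.

(b) This is a restart argument of the type used for the biased voter model [21]. Distances are in the sup norm.

Follow one descendant of a site $x$, choosing at each gate the site nearer to a target $z$ whenever it is offered. That happens with probability at least $4/5$. In each coordinate, the midpoint of the gate performs a $\pm1$ walk with drift at least $3/5$ towards $z$. So if $\|x-z\|_\infty\le2R$, then after any given number $s\ge C_0R$ of layers the descendant is within $R$ of $z$, except with probability $Ce^{-cR}$. A union bound gives the following statement.

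> $(*)$ If $Y$ contains the cube of radius $R$ about $z$, then $s\ge C_0R$ layers later it contains the cube of radius $2R$, except with probability $Ce^{-cR}$.

Fix a large $R_0$. An *attempt* starts from a site $z\in Y$. It waits a fixed number of layers for $Y$ to cover the cube of radius $R_0$ about $z$, which has probability bounded below. It then doubles the radius repeatedly by $(*)$.

Each attempt succeeds forever with probability bounded below, and the duration of a failed attempt has an exponential tail. After a failure we start again, provided $Y\ne\emptyset$. The total time spent on failures therefore has an exponential tail.

Take $v_0$ small. Except with probability $Ce^{-ct}$, either $Y$ dies, or before time $t/2$ it contains a cube of radius $R\in[v_0t,2v_0t)$ centred within $v_0t$ of $b$. In the second case, applying $(*)$ to all the remaining layers shows that $a\in Y$ at the end, again except with probability $Ce^{-ct}$. So $\beta(\{a\},b)\le Ce^{-ct}$, and (A.3) proves (b). ∎

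### A.3 Proof of Lemma 4.5

(a) Let $Z_m$ be the branching process in which each particle has two children with probability $(q^2-1)/(q^2+1)$, and one child otherwise. Then $\mathbb EZ_m=\lambda^m$ and $\mathbb EZ_m^2\le C\lambda^{2m}$.

Couple the processes so that $|S_m|\le Z_m$, by discarding one particle and its progeny whenever two particles share a gate. On average at most $C\lambda^{2j}/N$ particles are discarded in layer $j+1$. Hence

$$\mathbb E(Z_m-|S_m|)\le C\sum_{j<m}\lambda^{m-j}\lambda^{2j}/N\le C\lambda^{2m}/N .$$

For the lower tail of $Z_m$, let $j\le m$. Each generation adds at least one particle with probability at least $3/5$, so $Z_j\ge j/2$ except with probability $e^{-cj}$. By the Paley–Zygmund inequality, each of these particles independently has at least $\lambda^{m-j}/2$ descendants with probability bounded below. Thus

$$\mathbb P(Z_m<\lambda^{m-j}/2)\le Ce^{-cj}.$$

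Since $Z_m\ge1$, this gives $\mathbb P(Z_m<2\lambda^m/K)\le CK^{-c}$ for all $K\ge1$. Markov's inequality, applied to $Z_m$ and to $Z_m-|S_m|$, completes (a).

(b) Let $s$ be the largest integer with $2s\le t$ and $\lambda^s\le N^{3/4}$, and put $R=\lambda^{2s}/N$. Then

$$\lambda^{-2}\min(\lambda^t/N,\,N^{1/2})\le R\le N^{1/2},$$

and we may assume that $R$ is large.

Cut the circuit in the middle. By (2.1), $|f|\le\mathbb E\,3^{-|S\cap S'|}$. This bound only increases if we replace each of $S$ and $S'$ by the descendants of one occupied site over the $s$ layers next to the cut. By (a) with $K=R^{1/4}$, both new sets have size at least $N^{1/2}R^{1/4}$, except with probability $CR^{-c}$.

The two sets are independent. Apart from its starting site, each is uniformly distributed given its size. Comparing the hypergeometric and binomial laws, the conditional expectation of $3^{-|S\cap S'|}$ is at most

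$$\exp\Big(-\frac{2(|S|-1)(|S'|-1)}{3N}\Big)\le e^{-c\sqrt R}.$$

Thus $|f|\le CR^{-c}$, which proves (b). ∎
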